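# Bandit Regret to Second Order: The Exact ln ln n Term, Finite Horizon Bounds, and the Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller samples one of $N\ge2$ arms in each round. Rewards are either arbitrary random variables in $[0,1]$ or normal with known variance. To first order, an optimal policy samples a suboptimal arm $\ln n/\mathbb K_i$ times, where $\mathbb K_i$ is a minimal Kullback–Leibler divergence. For bounded rewards and policies with a uniform UCB-type guarantee, the next term is known to be of order $-\ln\ln n$, but its coefficient has remained open. We show that the optimal number of samples is $(\ln n-\kappa\ln\ln n)/\mathbb K_i+O(1)$, where generically $\kappa=3/2$ if the horizon is unknown and $\kappa=5/2$ if it is known. On an explicit class of bounded distributions the values are $2$ and $3$. The policies that attain these values also have minimax-optimal regret $O(\sqrt{Nn})$.

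## 1. Introduction and Summary

Consider $N\ge2$ arms, where arm $i$ produces i.i.d. rewards $X^i_1,X^i_2,\dots$ from an unknown law $F_i$ with mean $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $\bar X^i_s$ be the average of the first $s$ rewards of arm $i$. If $T^i(t)$ counts the samples taken from arm $i$ in the first $t$ rounds, the regret is

$$R(n)=\sum_i\Delta_i\,\mathbb E T^i(n).$$

Policies may be randomized. A *horizon-dependent* policy is a sequence of rules, one for each $n$, and $R(n)$ refers to the $n$-th rule. An *anytime* policy uses the same rule for all $n$.

We treat two models together. The **bounded model** contains all laws on $[0,1]$. In asymptotic statements about it we assume $\mu^*<1$. The **normal model** contains the normal laws of a known variance, which we scale to be $1/4$.

For a suboptimal arm, let $\mathbb K_i$ be the infimum of $\mathrm{KL}(F_i,F')$ over laws $F'$ in the model with mean above $\mu^*$. Lai and Robbins (1985) and Burnetas and Katehakis (1996) proved that a policy with subpolynomial regret on all instances satisfies

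$$\liminf_{n\to\infty}\frac{\mathbb ET^i(n)}{\ln n}\ge\frac1{\mathbb K_i}.$$

This bound is attained in both models. For the bounded model this is due to Honda and Takemura (2010).

A lower bound on the next term requires some uniformity over instances (see Remark 3). Garivier, Ménard and Stoltz (2019) introduced the *uniformly super-fast convergent* policies for this purpose. These are the policies for which some constant $C_0$ satisfies

$$\mathbb ET^i(n)\le C_0\Big(1+\frac{\ln n}{\Delta_i^2}\Big)\quad\text{for all instances, all suboptimal }i\text{ and all }n\ge2.\tag{U}$$

We have added the term $1$ to allow for large normal gaps. It makes no difference for bounded rewards. Condition (U) asks for the guarantee of UCB1 (Auer, Cesa-Bianchi and Fischer, 2002) up to a constant. Under it, Garivier, Ménard and Stoltz proved

$$\mathbb ET^i(n)\ge\frac{\ln n}{\mathbb K_i}-O(\ln\ln n).\tag{1}$$

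In the other direction, Honda and Takemura (2015) obtained a negative term of order $\ln\ln n$ for their policy IMED. Garivier, Hadiji, Ménard and Stoltz (2022) showed that in the bounded model KL-UCB-switch, given the horizon, has regret $O(\sqrt{Nn})$ and

$$\mathbb ET^i(n)\le\frac{\ln n-\ln\ln n}{\mathbb K_i}+O(1).\tag{2}$$

These results fix the order of the second term but leave its coefficient open. We determine the coefficient, and find that (2) can be improved on every instance, even without knowledge of the horizon.

To state the answer, define

$$\ell_{u,m}(x)=\begin{cases}1-u+u\,\dfrac{1-x}{1-m},&0<u\le1,\ 0\le m<1\quad\text{(bounded model)},\\[2mm]\exp\{u(m-x)-u^2/8\},&u>0,\ m\in\mathbb R\quad\text{(normal model)}.\end{cases}$$

Let $Q$ be a non-degenerate law in the model with mean $m$. Then $dQ_u=\ell_{u,m}\,dQ$ defines another law in the model. Its mean is $m-vu$, where $v=\mathrm{Var}(Q)/(1-m)$ in the bounded model and $v=1/4$ in the normal model.

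The following is a form of the duality of Honda and Takemura (2010). A proof is in the Appendix.

**Proposition 1.** *Each suboptimal arm has a unique representation $F_i=Q^i_{u_i}$ in which $Q^i$ has mean $\mu^*$. Moreover,*

$$\mathbb K_i=\mathrm{KL}(F_i,Q^i)=\mathbb E\ln\ell_{u_i,\mu^*}(X^i_1)\in(0,\infty).$$

*In the bounded model, $u_i=1$ if and only if $\mathbb E[(1-\mu^*)/(1-X^i_1)]\le1$.*

For normal arms $u_i=4\Delta_i$, and for Bernoulli arms $u_i=\Delta_i/\mu^*$. The case $u_i=1$ is common in the bounded model. It includes every suboptimal law supported in $[0,\mu^*]$, and the Beta$(2,2)$ law whenever $\mu^*\ge2/3$.

We prove that the best performance possible under (U) is

$$\mathbb ET^i(n)=\frac{\ln n-\kappa\ln\ln n}{\mathbb K_i}+O(1),$$

with the following values of $\kappa$.

| | almost every $u_i$ | $u_i=1$ |
|---|---|---|
| anytime | $3/2$ | $2$ |
| horizon-dependent | $5/2$ | $3$ |

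The upper bounds hold on every instance. The lower bounds say that no policy satisfying (U) improves on them by an amount tending to infinity. In the first column this holds outside a Lebesgue-null set of values of $u_i$, and such an exception is unavoidable (Remark 2).

Our policies use the measure $\rho(du)=\frac12ue^{-u}\,du+\frac12\delta_1$ on the range of $u$, which has mass at most one. Define

$$W_i(s,m)=\int(us)^2\prod_{k=1}^s\ell_{u,m}(X^i_k)\,\rho(du),\qquad V_i(s,m)=Ns\exp\Big\{\frac s2(m-\bar X^i_s)_+^2\Big\}.$$

In the bounded model, set $W_i=0$ for $m<0$ and $W_i=\infty$ for $m=1$. Both statistics are nondecreasing in $m$.

> **Policies $\pi_0$ (anytime) and $\pi_1$ (horizon $n$)**
>
> i) Sample each arm once.
>
> ii) After $t\ge N$ rounds, let $m_t$ be the largest sample mean. An arm $i$ with $s=T^i(t)$ samples is a *candidate* if $\bar X^i_s=m_t$, or if both $V_i(s,m_t)\le t$ and $W_i(s,m_t)\le h(t,s)$.
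>
> iii) Sample a candidate with the fewest samples.
>
> For $\pi_0$, take $h(t,s)=t$. For $\pi_1$, take $h(t,s)=\min(t,n/\ln n)$ if $s\le n^{1/4}$, and $h(t,s)=t$ otherwise.

**Remark 1.** Without the factor $(us)^2$, the statistic $W_i$ is a mixture test of the hypothesis $\mu_i\ge m$. When $\mu_i=m+\epsilon$, the product in $W_i$ remains a supermartingale after multiplication by $e^{u\epsilon s}\ge\epsilon^2(us)^2$. The factor therefore costs only $\epsilon^{-2}$ in error probability, which is exactly what (U) allows. The statistic $V_i$ provides the finite time bounds.

Several ingredients come from earlier work. Testing each arm against the best sample mean follows DMED (Honda and Takemura, 2010), and $V_i$ uses the exploration level of MOSS (Audibert and Bubeck, 2009). Mixture tests are surveyed by Robbins (1970). In the bounded model ours is a weighted universal portfolio (Cover, 1991), and related mixtures were used for bandits by Agrawal, Juneja and Koolen (2021). A recent preprint (arXiv:2612.15875) characterizes first-order optimality through e-processes. Confidence boundaries with iterated-logarithm corrections appear in Lai (1987) and Lattimore (2018). A cost of $\frac12\ln\ln$ for an unknown alternative is classical in open-ended testing (Pollak and Siegmund, 1975; Pollak, 1978). We derive its bandit counterpart with the redundancy argument of Rissanen (1984) and Merhav and Feder (1995).

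Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 compares the two kinds of policy and discusses the qualifications in the results.

## 2. The Second-Order Theorem and Finite Time Bounds

In both models the maximal Hoeffding inequality holds for either sign:

$$\mathbb P\Big(\max_{s\le k}\pm s(\bar X^i_s-\mu_i)\ge x\Big)\le e^{-2x^2/k},\qquad x\ge0.\tag{3}$$

For $\epsilon>0$, with $\sup\emptyset=0$, define

$$G_i=\sup\Big\{s\,e^{s(\bar X^i_s-\mu_i)^2/2}:\ |\bar X^i_s-\mu_i|>\epsilon\Big\},\qquad W_i^*=\sup_{s\ge1}W_i(s,\mu_i-\epsilon).$$

Note that $s>G_i$ implies $|\bar X^i_s-\mu_i|\le\epsilon$. The upper bounds rest on the following estimates, proved in the Appendix.

**Proposition 2.** *For every arm and every $\epsilon>0$:*

*(a) $\mathbb EG_i\le32/\epsilon^2$.*

*(b) For all $h>0$ and $k\ge1$,*

$$\mathbb P(W_i^*>h)\le\frac1{\epsilon^2h},\qquad\mathbb P\Big(\max_{s\le k}W_i(s,\mu_i-\epsilon)>h\Big)\le\frac{4k^2}h.$$

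*(c) $\mathbb EW_i^*<\infty$, and $\mathbb P(W_i^*>h)=O(1/(h\ln h))$ as $h\to\infty$.*

**Theorem 3.** *For both $\pi_0$ and $\pi_1$, on every instance, for every suboptimal $i$ and every $n\ge2$,*

$$\mathbb ET^i(n)\le3+\frac{16(3\ln n+32N+66)}{\Delta_i^2},\qquad R(n)\le436\sqrt{Nn}+\sum_j\Delta_j.$$

*In particular, both policies satisfy (U).*

**Theorem 4.** *Let $\kappa_i=2$ if $u_i=1$, and $\kappa_i=3/2$ otherwise. For $\theta\in\{0,1\}$, on every instance and for every suboptimal $i$, the policy $\pi_\theta$ satisfies*

$$\mathbb ET^i(n)\le\frac{\ln n-(\kappa_i+\theta)\ln\ln n}{\mathbb K_i}+O(1).$$

We have not optimized the numerical constants in Theorem 3. The $O(1)$ term in Theorem 4 depends on the instance.

Both proofs use one pathwise bound. Label the arms so that arm $1$ is optimal, fix $\epsilon>0$, and put $Z=\max(NG_1,W_1^*)$. For $\pi_0$ let $A$ be the empty event. For $\pi_1$ let

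$$A=\{W_1(s,\mu^*-\epsilon)>n/\ln n\text{ for some }s\le n^{1/4}\}.$$

**Lemma 5.** *Let $\mathcal I$ be any set of arms with $\Delta_i\ge4\epsilon$. Outside $A$, for all $1\le r\le n$,*

$$\sum_{i\in\mathcal I}(T^i(r)-1)\le\min(r,Z)+\sum_{i\in\mathcal I}\Big[G_1+G_i+\frac{1+\ln_+(r\epsilon^2/N)}{\epsilon^2}\Big].$$

*Proof.* Suppose that $i\in\mathcal I$ is sampled in round $t+1\le r$, where $t\ge\max(N,Z)$. Write $s=T^i(t)$.

First let $m_t<\mu^*-\epsilon$, and write $s_1=T^1(t)$. Then $\bar X^1_{s_1}<\mu^*-\epsilon$, so $s_1\le G_1$ and $V_1(s_1,m_t)\le NG_1\le t$. Since $W_1^*\le t$ and $A$ does not occur,

$$W_1(s_1,m_t)\le W_1(s_1,\mu^*-\epsilon)\le h(t,s_1).$$

Thus arm $1$ is a candidate, and $s\le s_1\le G_1$.

Next let $m_t\ge\mu^*-\epsilon$ and $s>G_i$. Then $\bar X^i_s\le\mu_i+\epsilon\le m_t-2\epsilon$. Since arm $i$ is a candidate, $Nse^{2s\epsilon^2}\le V_i(s,m_t)\le r$. Hence either $s\le\epsilon^{-2}$ or $2s\epsilon^2\le\ln(r\epsilon^2/N)$.

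In every case $s$ is at most the bracketed quantity. Each positive value of $s$ occurs in at most one round in which $i$ is sampled. Finally, at most $\min(r,Z)$ rounds have $N\le t<Z$. ∎

*Proof of Theorem 3.* Proposition 2(b) gives

$$\mathbb E\min(n,W_1^*)\le\frac{1+\ln_+(n\epsilon^2)}{\epsilon^2},\qquad n\mathbb P(A)\le\min(\epsilon^{-2},4\sqrt n)\ln n.$$

Combining these with Lemma 5 and Proposition 2(a),

$$\sum_{i\in\mathcal I}(\mathbb ET^i(n)-1)\le n\mathbb P(A)+\frac{32N+1+\ln_+(n\epsilon^2)+|\mathcal I|\big(65+\ln_+(n\epsilon^2/N)\big)}{\epsilon^2}.\tag{4}$$

For the first claim, take $\mathcal I=\{i\}$ and $\epsilon=\Delta_i/4$, and use $\ln_+(n\epsilon^2)\le\ln n+\epsilon^2$.

For the second claim, write

$$R(n)-\sum_j\Delta_j=4\int_0^\infty\sum_{i:\Delta_i\ge4\epsilon}(\mathbb ET^i(n)-1)\,d\epsilon.$$

Let $\epsilon_0=\sqrt{N/n}$. The integrand is at most $n$, so its integral up to $\epsilon_0$ is at most $\sqrt{Nn}$. Beyond $\epsilon_0$, the fraction in (4) is at most $N\epsilon^{-2}(98+2\ln(\epsilon^2/\epsilon_0^2))$, which integrates to $102\sqrt{Nn}$. The term $n\mathbb P(A)$ integrates to at most $4n^{1/4}\ln n\le6\sqrt n$. The integral is therefore at most $109\sqrt{Nn}$. ∎

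*Proof of Theorem 4.* Constants in this proof may depend on the instance but not on $n$, and $n$ is taken large. Write $u=u_i$, $m=\mu^*$ and $K=\mathbb K_i$, and set

$$\epsilon=\tfrac14\min_{j:\Delta_j>0}\Delta_j,\qquad\eta=\frac1{\ln n},\qquad H=\frac n{(\ln n)^\theta},\qquad s_0=\frac{\ln n}{2K}.$$

Let $S_s=\sum_{k\le s}\ln\ell_{u,m}(X^i_k)$. By Proposition 1, its increments $\xi$ have mean $K$. They also satisfy $\mathbb Ee^{-\xi}\le1$ and $\mathbb Ee^{\xi}<\infty$.

*Step 1: a lower bound on $W_i$.* We claim that there are $c,C_1>0$ such that, on every sample path,

$$W_i(s,m-\eta)\ge c\,s^{\kappa_i}\exp(S_s-C_1\eta s)\qquad\text{for all }s\ge1.\tag{5}$$

For admissible $w\le2u$ we have $\ell_{w,m-\eta}\ge e^{-C_1\eta}\ell_{w,m}$. Here $C_1=1/(1-m)$ in the bounded model and $C_1=2u$ in the normal model. If $u=1$, the atom of $\rho$ now gives (5).

If $u\ne1$, then $u$ is interior to its range, and there are $C_2$ and $\delta\in(0,u/2]$ such that

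$$\ell_{u+y,m}\,\ell_{u-y,m}\ge e^{-C_2y^2}\ell_{u,m}^2\qquad(0\le y\le\delta).$$

Indeed, the left side divided by $\ell_{u,m}^2$ equals $e^{-y^2/4}$ in the normal model. In the bounded model it is at least $1-y^2/((1-m)(1-u))^2$. By the arithmetic–geometric mean inequality,

$$\prod_{k\le s}\ell_{u+y,m}(X^i_k)+\prod_{k\le s}\ell_{u-y,m}(X^i_k)\ge2\exp(S_s-C_2sy^2/2).$$

Integrate over $0\le y\le\delta/\sqrt s$. The density of $w^2\rho(dw)$ is bounded below on $[u-\delta,u+\delta]$, so (5) follows with the power $s^2/\sqrt s$.

Define

$$S_s'=S_s-C_1\eta s,\qquad b=\ln(H/c)-\kappa_i\ln s_0,\qquad\tau=\sup\{s\ge0:S_s'\le b\}.$$

Then $b=\ln n-(\kappa_i+\theta)\ln\ln n+O(1)$, and (5) gives

$$W_i(s,m-\eta)\le H\quad\Longrightarrow\quad s\le\max(s_0,\tau).\tag{6}$$

*Step 2: reduction to $\tau$.* By Lemma 5 and Proposition 2(a,c), there are a constant $C_3$ and an integrable variable $Y\ge G_i$, neither depending on $n$, such that outside $A$

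$$\sum_{j:\Delta_j>0}T^j(t)\le Y+C_3\ln t\qquad(1\le t\le n).\tag{7}$$

Choose $\gamma\in(0,1)$ with $C_3\gamma\le1/(2K)$. Let $A'$ be the event that $\bar X^j_s<m-\eta$ for some optimal arm $j$ and some $s\ge n^\gamma/(2N)$. Inequality (3) and a union bound give $n\mathbb P(A')\to0$. Proposition 2(c) gives $n\mathbb P(A)=O(1)$.

We show that outside $A\cup A'$,

$$T^i(n)\le1+2Y+\max(s_0,\tau).\tag{8}$$

Let $t+1\le n$ be the last round in which arm $i$ is sampled, and put $s=T^i(t)=T^i(n)-1$. If $Y\ge C_3\ln n$, then (7) gives $s\le2Y$. If $t\le n^\gamma$, it gives $s\le Y+s_0$. If $s\le G_i$, then $s\le Y$.

In the remaining case, the suboptimal arms have at most $2C_3\ln n\le\min(t/2,n^{1/4})$ samples in total at time $t$. Some optimal arm therefore has at least $t/(2N)$ samples, and

$$m_t\ge m-\eta>\mu_i+\epsilon\ge\bar X^i_s.$$

Arm $i$ is a candidate without having the largest sample mean, and $s\le n^{1/4}$. Hence $W_i(s,m-\eta)\le W_i(s,m_t)\le H$, and (6) proves (8).

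*Step 3: the expectation of $\tau$.* For large $n$, the walk $S'$ has drift $K-C_1\eta\ge K/2$. Let $\nu=\min\{s:S'_s>b\}$. Lorden (1970) showed that a walk with i.i.d. increments $\xi'$ of positive mean overshoots any nonnegative level by at most $\mathbb E(\xi'_+)^2/\mathbb E\xi'$ in expectation. With Wald's identity and $b\eta=O(1)$, this gives

$$\mathbb E\nu\le\frac b{K-C_1\eta}+O(1)=\frac bK+O(1).$$

If $\tau=\nu+j$ with $j\ge1$, then $S'_{\nu+j}-S'_\nu<0$. By the strong Markov property and a Chernoff bound,

$$\mathbb E(\tau-\nu)_+\le\sum_{j\ge1}j\,\mathbb P(S_j\le jK/2)<\infty.$$

Finally, $\tau<s_0$ implies $S_{\lceil s_0\rceil}>b$. The mean of $S_{\lceil s_0\rceil}$ is asymptotic to $\frac12\ln n$, while $b\sim\ln n$, so Chebyshev's inequality gives $s_0\mathbb P(\tau<s_0)=O(1)$.

Thus $\mathbb E\max(s_0,\tau)\le b/K+O(1)$. Take expectations in (8), using $T^i(n)\le n$ on $A\cup A'$. ∎

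## 3. The Matching Lower Bound

Fix the laws of the optimal arms, with mean $m=\mu^*$. For each other arm $i$, fix a non-degenerate law $Q^i$ of mean $m$ and let $F_i=Q^i_{u_i}$. By Proposition 1, every instance arises in this way.

Choose any set $\mathcal I$ of suboptimal arms, possibly empty. We let $u_i$ vary for $i\in\mathcal I$ and fix it arbitrarily for the other suboptimal arms. In this section $\kappa_i=3/2$ for $i\in\mathcal I$ and $\kappa_i=2$ otherwise.

**Theorem 6.** *Let a policy satisfy (U). Put $\theta=0$ if it is anytime and $\theta=1$ if it is horizon-dependent. For Lebesgue-almost every $(u_i)_{i\in\mathcal I}$,*

$$\limsup_{n\to\infty}\Big[R(n)-\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathbb K_i}\big(\ln n-(\kappa_i+\theta)\ln\ln n\big)\Big]>-\infty.$$

*When $\mathcal I$ is empty there is no exceptional set. In addition, on every instance and for every suboptimal arm,*

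$$\mathbb K_i\,\mathbb ET^i(n)\ge\ln n-3\ln\ln n-O(1).$$

Fixing $u_i=1$ for the arms outside $\mathcal I$ gives exactly the coefficients of Theorem 4.

We first consider a single arm $i$ with $Q=Q^i$, holding the other arms fixed. Write $\mathbb P_u$ when $F_i=Q_u$, and $\mathbb P_0$ when $F_i=Q$. Let $P_u$ and $P_0$ be the corresponding laws of the observed $n$-round history. Proposition 1 and the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) give

$$\Phi_n(u):=\mathbb K_i\,\mathbb E_uT^i(n)=\mathrm{KL}(P_u,P_0).$$

Let $J$ be a compact interval in the range of $u$, and let $a=\min J>0$. Recall that $Q_u$ has mean $m-vu$. Define

$$L_n=\big\lceil\max\{1,2/(va)^2\}\ln n\big\rceil,\qquad\beta_n=\mathbb P_0\big(T^i(n)\le L_n\big)+\frac1n.$$

**Proposition 7.** *There are $C$ and $n_0$, depending only on $C_0$, $N$, $Q$ and $J$, such that for $n\ge n_0$:*

*(a) $\beta_n\le C(\ln n)^3/n$. For an anytime policy, also $\sum_{t=2}^n\beta_t\le C(\ln n)^3$.*

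*(b) $\Phi_n(u)\ge\ln(1/\beta_n)-2$ for all $u\in J$.*

*(c) For every real $y$, the set $J_y=\{u\in J:\Phi_n(u)\le y\}$ has Lebesgue measure $|J_y|\le C\beta_ne^y/\sqrt{\ln n}$.*

We derive the theorem before proving the proposition. Below, $C$ may change from line to line.

*Proof of Theorem 6.* The last assertion follows from parts (a) and (b).

For the first assertion, take $J$ of positive length containing all the fixed $u_i$. Draw $\mathbf u=(u_i)_{i\in\mathcal I}$ uniformly from $J^{\mathcal I}$. Independently, draw an integer horizon $t\in[\sqrt n,n]$ with probability proportional to $1/t$. Write $\Pr$ for probabilities under these draws, and put

$$D_i(t,\mathbf u)=\mathbb K_i\,\mathbb ET^i(t)-\ln t+(\kappa_i+\theta)\ln\ln t.$$

Condition on the parameters of all arms other than $i$. For large $n$ and every $x$,

$$\Pr(D_i\le-x\mid t)\le Ce^{-x}\frac{t\beta_t}{(\ln t)^{2+\theta}}.\tag{9}$$

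For $i\in\mathcal I$ this is part (c). For $i\notin\mathcal I$ it follows from part (b) and $\mathbf 1\{D_i\le-x\}\le e^{-x-D_i}$.

If $\theta=1$, the fraction in (9) is bounded, by part (a). If $\theta=0$, its average over $t$ is at most $C(\ln n)^{-3}\sum_{t=2}^n\beta_t$, which is also bounded by part (a). The constants do not depend on the other arms. Removing the conditioning and summing over $i$ gives

$$\Pr\Big(\min_iD_i(t,\mathbf u)\le-x\Big)\le Ce^{-x}\qquad\text{for all }x\text{ and all large }n.\tag{10}$$

The bracket in the theorem, at horizon $t$, equals $\sum_i(\Delta_i/\mathbb K_i)D_i(t,\mathbf u)$. Suppose that it tends to $-\infty$ on a set of $\mathbf u$ of probability $p$. On that set $\min_iD_i(t,\mathbf u)\to-\infty$ as well. Since $t\ge\sqrt n$, Fatou's lemma and (10) give $p\le Ce^{-x}$ for every $x$, so $p=0$. Countably many intervals $J$ exhaust the range of $u$. ∎

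*Proof of Proposition 7.* Run the rule for horizon $n$ and write $L=L_n\ge2$. For every $k$, the event $\{T^i(t)\le k\}$ depends on arm $i$ only through its first $k$ rewards. We use this fact in both changes of measure below.

(a) Replace the law of arm $i$ by $Q'$, where $Q'=(1-1/L)Q+\delta_1/L$ in the bounded model, and $Q'$ is normal with mean $m+1/L$ in the normal model. Denote the resulting probabilities by $\mathbb P'$. Every other arm now has gap at least $1/(CL)$, so (U) gives

$$\mathbb E'[n-T^i(n)]\le CL^2\ln n.$$

In the bounded model, $Q'^{\otimes L}\ge\frac14Q^{\otimes L}$. In the normal model, the likelihood ratio of $L$ rewards is $\exp\{4(\bar X^i_L-m)-2/L\}$. This is at least $e^{-5}$ unless $\bar X^i_L<m-1$, which has $\mathbb P_0$-probability at most $e^{-2L}\le n^{-2}$. In both models, therefore,

$$\mathbb P_0(T^i(t)\le L)\le e^5\,\mathbb P'(T^i(t)\le L)+n^{-2}.$$

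The number of times $1\le t\le n$ with $T^i(t)\le L$ is at most $L+n-T^i(n)$. Hence

$$\sum_{t=1}^n\mathbb P_0(T^i(t)\le L)\le C(\ln n)^3.\tag{11}$$

The summands are nonincreasing in $t$, which gives the first claim. For an anytime policy, the $t$-th summand is at least $\beta_t-1/t$, because $L_t\le L$. This gives the second claim.

(b) The event

$$B=\{T^i(n)\le L\}\cup\{T^i(n)>L,\ \bar X^i_L\le m-va/2\}$$

is determined by the observed history. By (3) and the choice of $L$, we have $P_0(B)\le\beta_n$ and $P_u(B)\ge1-1/n$ for every $u\in J$.

Let $\bar P$ be any mixture of the laws $P_u$, $u\in J$. For large $n$ we have $1/n\le\beta_n\le1$. Data processing applied to the indicator of $B$ gives

$$\mathrm{KL}(\bar P,P_0)\ge\bar P(B)\ln\frac1{P_0(B)}-\ln2\ge\ln\frac1{\beta_n}-2.\tag{12}$$

Take $\bar P=P_u$.

(c) Assume $|J_y|>0$. Draw $U$ uniformly from $J_y$, and then draw a history $\mathcal H$ from $P_U$. Let $\bar P$ be the marginal law of $\mathcal H$. With $I$ denoting mutual information, the chain rule gives

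$$y\ge\mathbb E\,\mathrm{KL}(P_U,P_0)=I(U;\mathcal H)+\mathrm{KL}(\bar P,P_0).\tag{13}$$

We show that the history determines $U$ to within about $(\ln n)^{-1/2}$. Put

$$\Gamma=\max\Big\{e,\ \sup_{u\in J}\int\ell_{u,m}^2\,dQ\Big\}<\infty,\qquad k=\Big\lfloor\frac{\ln n}{2\ln\Gamma}\Big\rfloor\le L.$$

By Cauchy–Schwarz and part (a), for large $n$ and all $u\in J$,

$$\mathbb P_u(T^i(n)\le k)\le(\Gamma^k\beta_n)^{1/2}\le(\sqrt n\,\beta_n)^{1/2}\le1/k.$$

Let $\hat U=(m-\bar X^i_k)/v$ if $T^i(n)>k$, and $\hat U=a$ otherwise. This is a function of $\mathcal H$. Each reward has variance at most $1/4$, so

$$\mathbb E(U-\hat U)^2\le\frac1{4v^2k}+\frac{|J|^2}k\le\frac C{\ln n}.$$

The differential entropy of $U$ is $\ln|J_y|$. Since the normal law maximizes entropy for a given second moment,

$$I(U;\mathcal H)\ge\ln|J_y|-\tfrac12\ln\big(2\pi e\,\mathbb E(U-\hat U)^2\big)\ge\ln|J_y|+\tfrac12\ln\ln n-C.$$

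Substituting this and (12) into (13) proves (c). ∎

If the original instance is Bernoulli, so is every law used in this section. Theorem 6 therefore also holds for the Bernoulli model, with (U) required only on Bernoulli instances.

## 4. A Comparison of Known and Unknown Horizons

Theorems 4 and 6 show that knowing the horizon lowers the optimal regret by

$$\Big(\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathbb K_i}\Big)\ln\ln n+O(1),$$

with optimality understood as in Theorem 6.

Inequality (11) explains each entry of the table. The critical alternatives make arm $i$ best by a margin of order $1/\ln n$. On these, (U) allows about $(\ln n)^3$ wasted rounds. A horizon-dependent policy can spend this allowance at a single horizon, so it can neglect the arm with probability about $(\ln n)^3/n$. An anytime policy must spread the allowance over about $\ln n$ time scales, which leaves $(\ln n)^2/n$. These probabilities give the coefficients $3$ and $2$. Learning $u_i$ reduces each by $1/2$. The laws with $u_i=1$ avoid this cost because they all share the likelihood ratio $\ell_{1,\mu^*}$.

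**Remark 2 (The null set is necessary).** Split the atom of $\rho$ equally between $1$ and any prescribed value $u^\circ$. Only constants change in Section 2, and Step 1 of the proof of Theorem 4 gives $\kappa_i=2$ whenever $u_i=u^\circ$. With finitely many atoms, the case $\mathcal I=\emptyset$ of Theorem 6 is thus attained at any prescribed instance.

**Remark 3 (Uniformity is necessary).** Replace $(us)^2$ by $(us)^p$ in $\pi_0$, with $p>2$. The estimate (14) below still holds, so $\mathbb EW_1^*<\infty$. This is the only bound on $W_1^*$ that the proof of Theorem 4 uses when $\theta=0$. That proof then gives the coefficient $\kappa_i+p-2$. Hence (1) holds with no fixed coefficient for policies that are only required to have logarithmic regret on each instance. By Theorem 6, these modified policies violate (U).

## Appendix A. Additional Proofs

*Proof of Proposition 1.* Write $m=\mu^*$, $F=F_i$ and $\ell_u=\ell_{u,m}$. In the normal model, $Q$ is the normal law with mean $m$, $u=4\Delta_i$, and all three displayed quantities equal $2\Delta_i^2$.

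In the bounded model, put $Y=(1-X)/(1-m)$, so that $\mathbb E_FY>1$. The function $g(u)=\mathbb E_F\ln(1-u+uY)$ is strictly concave on $[0,1)$, with

$$g'(0)>0,\qquad ug'(u)=1-\mathbb E_F[1/\ell_u].$$

As $u\uparrow1$, $\mathbb E_F[1/\ell_u]\to\mathbb E_F[1/Y]$, by monotone convergence on $\{Y<1\}$ and bounded convergence elsewhere.

If $\mathbb E_F[1/Y]>1$, then $g'$ has exactly one zero $u\in(0,1)$, and we set $dQ=dF/\ell_u$. Otherwise $g'$ has no zero in $(0,1)$, and we set $u=1$ and

$$dQ=dF/Y+(1-\mathbb E_F[1/Y])\,d\delta_1.$$

In both cases $Q$ is a probability law and $dF=\ell_u\,dQ$. The identity $\int\ell_u\,dQ=1$ shows that $Q$ has mean $m$. It is non-degenerate because $F\ne\delta_m$.

A representation with $u<1$ forces $g'(u)=0$, and one with $u=1$ forces $\mathbb E_F[1/Y]\le1$. Thus $u$ is unique, and it determines $Q$.

We have $\mathrm{KL}(F,Q)=\mathbb E_F\ln\ell_u$. This is finite because $\ell_u$ is bounded, and positive because $F\ne Q$. If $F'$ has mean above $m$, then $\int\ell_u\,dF'\le1$, so the variational formula for relative entropy gives $\mathrm{KL}(F,F')\ge\mathbb E_F\ln\ell_u$. Conversely, $F'=(1-\epsilon)Q+\epsilon\delta_1$ has mean above $m$ and $\mathrm{KL}(F,F')\le\mathrm{KL}(F,Q)-\ln(1-\epsilon)$. Let $\epsilon\downarrow0$. ∎

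*Proof of Proposition 2.* We drop the index $i$.

(a) Fix a sign and $k=2^j$, and put

$$Y=\frac1k\Big(\max_{s\le2k}\pm s(\bar X_s-\mu)\Big)_+^2.$$

By (3), $\mathbb P(Y\ge y)\le e^{-y}$. If $k\le s<2k$ and $\pm(\bar X_s-\mu)>\epsilon$, then $k\epsilon^2<s(\bar X_s-\mu)^2\le Y$. These values of $s$ therefore contribute at most $2ke^{Y/2}\mathbf 1\{Y>k\epsilon^2\}$ to the supremum defining $G$. This bound has expectation at most $4ke^{-k\epsilon^2/2}$. Summing over both signs and all $j$,

$$\mathbb EG\le8\sum_{j\ge0}2^je^{-2^j\epsilon^2/2}\le16\int_0^\infty e^{-x\epsilon^2/2}\,dx=\frac{32}{\epsilon^2}.$$

(b) Put $m=\mu-\epsilon$. In the bounded model we may assume $m\ge0$, since otherwise $W=0$. In both models $\mathbb E\ell_{u,m}(X)\le e^{-u\epsilon}$. Hence

$$M_s=\int e^{u\epsilon s}\prod_{j\le s}\ell_{u,m}(X_j)\,\rho(du),\qquad M_s'=\int u^2\prod_{j\le s}\ell_{u,m}(X_j)\,\rho(du)$$

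are nonnegative supermartingales, with $M_0\le1$ and $M'_0\le4$. Since $x^2\le e^x$ for $x\ge0$, we have $W(s,m)\le M_s/\epsilon^2$. Also $W(s,m)=s^2M_s'$. Both claims follow from the maximal inequality for nonnegative supermartingales.

(c) The density of $\rho$ is at most $u/2$, so

$$\mathbb EW(s,m)\le\frac12\int_0^\infty(us)^2e^{-u\epsilon s}u\,du+\frac12s^2e^{-\epsilon s}=O(s^{-2}).\tag{14}$$

Summing over $s$ gives $\mathbb EW^*<\infty$. For each fixed $c>0$, Markov's inequality and (14) also give

$$\sum_{s>c\ln h}\mathbb P(W(s,m)>h)=O\Big(\frac1{h\ln h}\Big).$$

It remains to treat $s\le c\ln h$. In the bounded model, $W(s,m)\le s^2\epsilon^{-s}$, which is below $h$ when $c$ is small and $h$ is large.

In the normal model take $c=1$. Maximizing the product over $u$ gives

$$W(s,m)\le4s^2\exp\{2s(m-\bar X_s)_+^2\}.$$

Put $z=\ln\big(h/(4\ln^2h)\big)$, which is positive for large $h$. Then $W(s,m)>h$ implies $\sqrt{2s}\,(\mu-\bar X_s)>\sqrt z+\epsilon$. By (3), this has probability at most $e^{-z-2\epsilon\sqrt z}$. The sum over $s\le\ln h$ is at most $4(\ln h)^3e^{-2\epsilon\sqrt z}/h=O(1/(h\ln h))$. ∎
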